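# Minimax subsampling for high-dimensional partially linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subsampling probabilities for partially linear models have been designed to minimize a variance, assuming that the bias due to the nuisance functions is already negligible. In this paper, we ask how far the choice of the subsample can reduce that bias. We allow every rule that draws $r$ of $n$ rows by scoring rows individually, including adaptive and response-dependent rules. If the nuisance functions have Hölder smoothness $\alpha$ and $\beta$ in $s$ known, uniformly distributed covariates, the minimax error for the regression coefficient is of order $r^{-1/2}+(nr)^{-(\alpha+\beta)/(s+2\alpha+2\beta)}$. If the $s$ relevant covariates are hidden among $q$ independent ones and $\alpha=\beta$, we determine the minimax error for all $n$, $r$ and $q$, up to logarithms. Two thresholds appear on the polynomial scale when $\alpha<s/4$ and $n$ is a large power of $r$. The root-$r$ rate is attainable until $q$ reaches $r^{1/(2s)}$, and uniform subsampling can be beaten until $q$ reaches $r^{1/(s+4\alpha)}$.

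**Keywords:** Adaptive sampling; high dimensionality; instrumental variable; low smoothness; minimax rate.

## 1. Introduction

When a dataset is too large to analyze in full, one can scan it cheaply and fit a model to a few well-chosen rows. For parametric models, the rows are usually chosen to minimize an asymptotic variance (Wang et al., 2018; Ai et al., 2021) or to maximize an information criterion (Wang et al., 2019).

Shao et al. (2025) brought this approach to partially linear models (PLMs) and partially linear instrumental variable models (PLIVMs), building on double machine learning (Chernozhukov et al., 2018). They learn the nuisance functions from a uniform pilot of size $r_0$, with squared error $o(r_0^{-\phi})$, and then draw $r$ rows with variance-minimizing probabilities. Their theory requires $\sqrt r\,r_0^{-\phi}\to0$. Over an $\alpha$-Hölder ball in $s$ variables one has $\phi\le2\alpha/(s+2\alpha)$ (Stone, 1982), so a pilot no larger than $r$ requires $\alpha>s/2$. This requirement stays the same however large the full sample size $n$ is. Qu et al. (2026) select rows by matching them to a space-filling design, and also obtain root-$r$ inference under rate conditions.

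With $r$ independent observations, higher-order estimators lower the requirement to $\alpha\ge s/4$, and have error $r^{-4\alpha/(s+4\alpha)}$ below that level (Robins et al., 2008, 2009). Aronow and Lopatto (2026) and Dobriban et al. (2026) have recently clarified the effect of a rough design on the related problem of variance estimation. In these works the analyst does not choose the sample. It is therefore natural to ask whether the rows that a subsampling rule scans and discards can make up for a lack of smoothness, and whether they still can when there are many covariates. Our contributions are as follows.

(1) When the relevant covariates are known, we find the exact minimax rate over subsampling rules and estimators, for both PLMs and PLIVMs (Theorem 3). Its nonparametric term is that of an independent sample of size $\sqrt{nr}$. For smoothness at most one, a two-step algorithm attains this rate under an arbitrary covariate distribution and provides confidence intervals (Theorem 4).

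(2) When the relevant covariates are $s$ unknown ones among $q$, we find the minimax rate up to logarithms (Theorem 5). It is governed by the smallest of $s+2$ explicit terms. In particular, we locate the dimension beyond which no rule improves the exponent of uniform subsampling (Corollary 6).

To our knowledge, neither rate was known for $r\ll n$. The lower bounds rest on a reduction from response-dependent to covariate-based selection, and on a bound for the number of close pairs that an adaptive rule can collect.

Several ingredients are borrowed. The second-order statistic and the within-cell differences come from Robins et al. (2008); see also Yatchew (1997). Our priors use bumps whose squares sum to one, together with a decomposition into connected components, as in Aronow and Lopatto (2026). Our rules are related to conditional sampling (Canonne et al., 2015; Gouleakis et al., 2017) and active testing (Balcan et al., 2012). Counting collisions between a short stored sample and a long stream, which produces a product like $nr$, appears in the uniformity tests of Diakonikolas et al. (2019).

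Section 2 defines the models and the rules. Section 3 treats known relevant covariates, Section 4 treats the high-dimensional case, and Section 5 concludes. All proofs are in the appendices.

## 2. Models of interest and subsampling rules

The full data are $n$ independent copies $w_1,\dots,w_n$ of $w=(y,d,z,x)$, where $y,d,z$ are scalars and $x\in[0,1]^q$. The PLIVM is
$$y=\theta_0d+g_0(x)+u,\qquad \mathbb E[u\mid z,x]=0,$$
and the PLM is the case $z=d$. Write $h_0=\mathbb E[z\mid x]$, $m_0=\mathbb E[d\mid x]$ and $l_0=\mathbb E[y\mid x]$. We use the following assumptions.

(A.1) $|y|,|d|,|z|,|\theta_0|\le1$, and $\operatorname{Cov}(z,d\mid x)\ge\lambda$ for a fixed $\lambda\in(0,1/2]$.

(A.2) For some $S_0\subseteq[q]$ of size $s$, the functions $h_0$ and $g_0$ depend only on $x_{S_0}$. Their Hölder norms, of orders $\alpha>0$ and $\beta>0$ respectively, are at most $L$.

(A.3) The vector $x$ is uniform on $[0,1]^q$.

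For integer orders, the Hölder condition means that the derivatives of one order less are Lipschitz. Positive constants $c,C$ depend only on $(s,\alpha,\beta,L,\lambda)$ and may change between occurrences. The $L_2$ norm is $\|\cdot\|$, and a *$K$-cell* is a cube of the grid with side $1/K$. Throughout, $2\le r\le n$ and
$$\gamma=\alpha+\beta,\qquad \kappa=\frac{\gamma}{s+2\gamma},\qquad \ell=\log(3nq).$$

**Definition 1** *A subsampling rule of size $r$ has a random seed independent of the data. At step $t=1,\dots,r$, it chooses a score function $\psi_t(i,w)$, measurably in the seed and the earlier draws. It then draws $(i,w_i)$ for the index $i$ maximizing $\psi_t(i,w_i)$, with ties going to the smallest index. A subsample estimator is a function of the seed and the $r$ draws.*

Let $\mathcal R(n,r,q)$ be the infimum, over all rules and estimators, of the largest value of $\mathbb E|\hat\theta-\theta_0|$ under (A.1)–(A.3).

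**Remark 2** With independent standard exponential variables $E_{it}$, the score $\omega_t(w)/E_{it}$ draws row $i$ with probability proportional to $\omega_t(w_i)$. Definition 1 thus covers arbitrary row-wise subsampling weights, which may be updated after every draw. This includes both algorithms of Shao et al. (2025), with the pilot counted in $r$, since the normalizing constant cancels from their estimators. Selecting extreme rows, or nearest neighbors of given points, is also covered.

The definition excludes comparisons between undrawn rows other than through their scores, such as a search for the closest pair. It also withholds exact full-data sums, because one such sum can encode the entire dataset.

Unless stated otherwise, the estimators below are clipped to $[-1,1]$. They are set to zero if a denominator vanishes or a required number of rows is unavailable.

## 3. Subsampling estimation with known relevant covariates

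Differencing two rows in the same $K$-cell nearly removes the nuisance functions. A uniform subsample contains about $r^2K^{-s}$ such pairs. A subsample that exhausts a region of volume $r/n$ contains about $nrK^{-s}$.

### 3.1 Subsampling from a window

For a set $S$ of $s$ coordinates, let $D=\max\{1,\lfloor(n/2r)^{1/s}\rfloor\}$. Let $K$ be the smallest multiple of $D$ with $K\ge(nr)^{1/(s+2\gamma)}$. Let $\Pi$ be the orthogonal projection onto functions of $x_S$ that are polynomials of degree at most $\lceil\gamma\rceil$ on each $K$-cell.

> **Algorithm 1** Window subsampling
>
> **Step 1:** Choose a $D$-cell $W$ uniformly at random. Draw the first $r$ rows with $x_S\in W$ and relabel them $1,\dots,r$.
>
> **Step 2:** Let $\Pi_W$ be the kernel of $\Pi$ with respect to the uniform probability on $W$. Return $\hat\theta_S=\hat C(y)/\hat C(d)$, where
> $$\hat C(v)=\frac1r\sum_i z_iv_i-\frac1{r(r-1)}\sum_{i\ne i'}z_i\,\Pi_W(x_i,x_{i'})\,v_{i'}.$$

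**Theorem 3** *For all $\alpha,\beta>0$, in both the PLM and the PLIVM,*
$$c\{r^{-1/2}+(nr)^{-\kappa}\}\le\mathcal R(n,r,s)\le C\{r^{-1/2}+(nr)^{-\kappa}\}.$$
*Algorithm 1 attains the upper bound.*

The root-$r$ rate is therefore attainable if and only if $r=O(n^{2\gamma/s})$. Any positive smoothness suffices when $n$ is a large enough power of $r$.

### 3.2 A two-step algorithm for arbitrary designs

Algorithm 1 uses the covariate distribution. For smoothness at most one, a pilot subsample can replace this knowledge.

> **Algorithm 2** Two-step matched subsampling
>
> **Step 1:** Draw the first $r_0=\lfloor r/2\rfloor$ rows. Set $K=\lceil\max\{n^{1/s},(nr)^{1/(s+2\gamma)}\}\rceil$.
>
> **Step 2:** For each pilot row in turn, draw the first undrawn row in the same $K$-cell, if there is one. Writing $\Delta$ for a within-pair difference, return $\check\theta=\sum\Delta z\Delta y/\sum\Delta z\Delta d$.

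**Theorem 4** *Let $q=s$ and $\alpha,\beta\le1$. Assume (A.1)–(A.2), and let $x$ have any distribution on $[0,1]^s$. Then*
$$\mathbb E|\check\theta-\theta_0|\le C\{r^{-1/2}+(nr)^{-\kappa}\}.$$
*Suppose also that $\mathbb E[u^2\mid z,x]\ge\sigma^2>0$, $r\to\infty$ and $r=o(n^{2\gamma/s})$. Then the unclipped estimator satisfies $(\check\theta-\theta_0)/\widehat{\rm se}\to N(0,1)$ in distribution, where*
$$\widehat{\rm se}=\frac{\{\sum(\Delta z)^2(\Delta y-\check\theta\Delta d)^2\}^{1/2}}{\sum\Delta z\Delta d}=O_P(r^{-1/2}).$$

In the second statement $K=\lceil n^{1/s}\rceil$ eventually, so the confidence interval needs neither a nuisance estimate nor the values of $\alpha$ and $\beta$.

## 4. Subsampling estimation for high-dimensional PLMs

### 4.1 The minimax rate

We now take $z=d$ and $\alpha=\beta$, so that $\kappa=2\alpha/(s+4\alpha)$. The set $S_0$ is unknown and $q\ge s$ is arbitrary. For $j=0,\dots,s$, put $r_j=r/q^j$ and
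$$\rho_j=r_j^{-4\alpha/(s-j+4\alpha)}+(nr_j)^{-\kappa}.$$
Also put
$$\rho_{\rm pair}=r_s^{-1/2}+(nr)^{-\kappa},\qquad \rho=r^{-1/2}+\min\{\rho_0,\dots,\rho_s,\rho_{\rm pair}\}.$$

**Theorem 5** *In the PLM with $\alpha=\beta>0$, for all $2\le r\le n$ and $q\ge s$,*
$$c\,\ell^{-s-1/2}\rho\le\mathcal R(n,r,q)\le C\,\ell^{2s+4}\rho .$$

Each term corresponds to a way of collecting pairs that are close in the coordinates $S_0$.

The term $\rho_j$ comes from *pinning* $j$ coordinates, that is, drawing rows from narrow windows in those coordinates. This removes $j$ dimensions from the problem. However, the budget must be divided among about $q^j$ candidate sets, and a window may run out of rows. Uniform subsampling is the case $j=0$.

The term $\rho_{\rm pair}$ comes from *matching* rows to one pilot that is shared by all candidate sets. Theorem 5 shows that no other rule gains more than a logarithmic factor over these schemes.

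**Corollary 6** *Let $\alpha=\beta<s/4$, $n\asymp r^\eta$ and $q\asymp r^\tau$, where $\eta\ge1$ and $\tau\ge0$. Then $\mathcal R(n,r,q)=r^{-e(\eta,\tau)+o(1)}$. The exponent for uniform subsampling is $e(1,\tau)=2\kappa$, and the following hold.*

*(i) If $\tau\ge1/(s+4\alpha)$, then $e(\eta,\tau)=2\kappa$ for every $\eta$.*

*(ii) If $\tau<1/(s+4\alpha)$ and $\eta>1+\tau$, then $e(\eta,\tau)>2\kappa$.*

*(iii) For all sufficiently large $\eta$, $e(\eta,\tau)=\min\{1/2,\max(2\kappa,1-s\tau)\}$. This equals $1/2$ exactly when $\tau\le1/(2s)$.*

Table 1 gives an example in which every term is the unique best one for some $(\eta,\tau)$.

Table 1: Exponents of $1/r$ for $s=2$ and $\alpha=1/8$. The minimax exponent is in bold.

| $\eta$ | $\tau$ | $\rho_0$ | $\rho_1$ | $\rho_2$ | $\rho_{\rm pair}$ |
|---|---|---|---|---|---|
| 1.6 | 0.45 | **0.200** | 0.183 | 0.100 | 0.050 |
| 1.6 | 0.30 | 0.200 | **0.230** | 0.200 | 0.200 |
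| 3.0 | 0.30 | 0.200 | 0.233 | **0.340** | 0.200 |
| 1.6 | 0.10 | 0.200 | 0.250 | 0.240 | **0.260** |

### 4.2 Optimal subsampling strategies

We first screen for relevant coordinates and then apply Algorithm 1. The screening uses the first $B$ binary digits of each coordinate. A *probe* consists of a variable $v\in\{y,d\}$, sets $\emptyset\ne T\subseteq S\subseteq[q]$ with $|S|=s$, and one *marked* digit among the first $B$ digits of each coordinate in $T$. Its *label* $\chi$ lists the unmarked digits among the first $B$ digits of the coordinates in $S$. Define
$$\zeta=v\,(-1)^{\text{sum of the marked digits}},\qquad \nu=\mathbb E\big[(\mathbb E[\zeta\mid\chi])^2\big].$$
The signal $\nu$ vanishes whenever $T$ contains an irrelevant coordinate. If $\chi$ is uniform on $k$ values, two independent samples of sizes $n_1,n_2$ give the unbiased estimate
$$\hat\nu=\frac{k}{n_1n_2}\sum_{i\le n_1}\sum_{i'\le n_2}\zeta_i\zeta'_{i'}\,1\{\chi_i=\chi'_{i'}\}.\tag{1}$$

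> **Algorithm 3** Screening followed by window subsampling
>
> **Step 1:** Make at most $r/2$ draws by pinning or matching, according to which of $\rho_0,\dots,\rho_s,\rho_{\rm pair}$ is smallest. Test every probe with (1). The sample sizes and thresholds are specified in Appendix A1.
>
> **Step 2:** Take the union of the sets $T$ of the rejected probes. If it has more than $s$ elements, return zero. Otherwise complete it to size $s$ with the smallest unused indices, and run Algorithm 1 with $\lfloor r/2\rfloor$ draws.

## 5. Conclusions

The choice of subsample can change the convergence rate in a PLM. We have determined by how much, and at which dimension the gain disappears. Several questions remain. 1) The logarithmic gap in Theorem 5 is open. 2) That theorem assumes independent covariates and equal, known smoothness, and dependence or unequal smoothness may create further regimes. 3) We count drawn rows only. Algorithm 3 examines on the order of $q^s$ sets of coordinates, and we do not know whether this computation can be avoided.

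## Appendix A1. Proofs of the upper bounds

We extend the data to an infinite independent sequence. The first rows that fall in a fixed region are then independent draws from the conditional law, and we bound separately the probability that they are not among the first $n$. Errors are at most 2, so we may assume that $r$ exceeds a large constant.

**Lemma 7** *Assume (A.1)–(A.3), and suppose that $z=d$ or $S=S_0$. Then*
$$\mathbb E|\hat\theta_S-\theta_0|\le C\{r^{-1/2}+(nr)^{-\kappa}+\|h_0-\Pi h_0\|\,\|g_0-\Pi g_0\|\}.$$

**Proof of Lemma 7.** If $D>1$, the window contains at least $2r$ rows on average. In all cases it therefore contains at least $r$ rows with probability at least $1-e^{-r/4}$.

Condition on $W$. For bounded $v$ with $f=\mathbb E[v\mid x]$,
$$\mathbb E_W\hat C(v)=\mathbb E_W\operatorname{Cov}(z,v\mid x)+\mathbb E_W[(h_0-\Pi h_0)(f-\Pi f)].$$
The first-order Hoeffding projections of the double sum are $z\Pi f$ and $v\Pi h_0$, which have bounded second moments. Also, $\mathbb E_W\Pi_W(x,x')^2$ is the rank of the projection on $W$, which is at most $C(K/D)^s$. Since $D^s\ge cn/r$,
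$$\operatorname{Var}_W\hat C(v)\le C\{r^{-1}+(K/D)^sr^{-2}\}\le C\{r^{-1}+(nr)^{-2\kappa}\}.$$

The mean of $\hat C(d)$ is at least $\lambda$ if $z=d$, and at least $\lambda-CK^{-\alpha}\ge\lambda/2$ if $S=S_0$. Chebyshev's inequality bounds the probability of $\hat C(d)<\lambda/4$ by a constant times the variance. Outside this event, the error is at most $(4/\lambda)|\hat C(y-\theta_0d)|$. For $v=y-\theta_0d$, the conditional covariance is zero and $f=g_0$. Averaging over $W$ and applying Cauchy–Schwarz completes the proof. ∎

**Proof of Theorem 3, upper bound.** By Taylor's theorem, the product of norms in Lemma 7 is at most $CK^{-\gamma}\le C(nr)^{-\kappa}$. ∎

**Proof of Theorem 4.** Let $k=K^s\ge n$, and let $N$ be the number of pairs. Using auxiliary uniform variables, split each cell of probability $p$ into $\lfloor2kp\rfloor$ parts of probability $1/(2k)$ and a remainder. There are at least $k$ such parts; keep $k$ of them.

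Let $Z\le N$ count the kept parts that contain both a pilot row and a non-pilot row. Then
$$\mathbb EZ\ge k\cdot\frac{r_0}{4k}\cdot\frac{n-r_0}{4k}\ge \frac{cnr}{k}.$$
Within each of the two independent samples, occupancy indicators are negatively correlated, because $1-1/k\le(1-1/(2k))^2$. Hence $\operatorname{Var}Z\le\mathbb EZ$. It follows that $N\ge cnr/k$ except with probability $Ck/(nr)$, and $k/(nr)\le C\{r^{-1}+(nr)^{-2\kappa}\}$.

Given all covariates, the pairs are independent. The bounded variable $\Psi=\Delta z(\Delta y-\theta_0\Delta d)$ has conditional mean $\Delta h_0\Delta g_0=O(K^{-\gamma})$. The conditional mean of $\Delta z\Delta d$ is at least $2\lambda-CK^{-\alpha}\ge\lambda$. The ratio argument of Lemma 7 gives conditional risk at most $C(N^{-1/2}+K^{-\gamma})$, which proves the first claim.

For the second claim, $k\asymp n$, so $N\asymp r$ with probability tending to one, and $\sqrt N K^{-\gamma}\to0$. By (A.1), $\operatorname{Var}(z\mid x)\ge\lambda^2$, so each $\Psi$ has conditional variance at least $4\sigma^2\lambda^2$. Lyapunov's theorem applies conditionally. The ratio of $\sum\Psi^2$ to the sum of the conditional variances tends to one in probability. Replacing $\theta_0$ by $\check\theta$ changes each $\Psi$ by at most $4|\check\theta-\theta_0|=o_P(1)$, and Slutsky's theorem finishes the proof. ∎

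For $f=\mathbb E[v\mid x]$, let $f=\sum_{T\subseteq S_0}f_T$ be its orthogonal ANOVA decomposition. Each $f_T$ is a signed sum of partial averages of $f$, so its Hölder norm is at most $C$. Let $K_0$ be the smallest power of two with $K_0\ge\max(2,\alpha)$.

**Lemma 8** *In the setting of Theorem 5, let $K=2^B\ge K_0$ and $\epsilon\ge K^{-2\alpha}$. If $T\not\subseteq S_0$, every probe with this $T$ has $\nu=0$. There is a constant $C_1$ such that, if $\emptyset\neq T\subseteq S_0$ and $\|f_T\|^2\ge C_1\epsilon$, some probe with this $T$ has $\nu\ge\epsilon/B^s$.*

**Proof of Lemma 8.** Expand $f$ in Walsh functions, which are products of signs of binary digits. Then $\nu$ is the sum of the squared coefficients over those sets of digits that contain all the marks and lie among the first $B$ digits of the coordinates in $S$. This proves the first claim.

Let $\Pi_0$ denote averaging over $K$-cells in the coordinates $S_0$. We use a binning inequality in the style of Arias-Castro et al. (2018). Group the cells into cubes of $K_0^s$ cells. On each cube, $f_T$ is within $CK^{-\alpha}$ of a polynomial of degree less than $K_0$. Cell averaging is injective on such polynomials: in one variable, zero averages on $K_0$ intervals force $K_0$ roots, and the general case follows by taking tensor products. Equivalence of norms and rescaling give
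$$\|\Pi_0f_T\|\ge c\|f_T\|-CK^{-\alpha}\ge\sqrt\epsilon$$
when $C_1$ is large.

Every Walsh function in $\Pi_0f_T$ contains a digit of every coordinate in $T$. It is therefore counted by at least one of the $B^{|T|}$ probes with this $v$, this $T$ and $S=S_0$. ∎

**Proof of Theorem 5, upper bound.** Put $\epsilon=A\ell^{2s+4}\rho$, where the large constant $A$ is chosen last. We may assume $\epsilon\le1$. Let $K=2^B$ be the smallest power of two that is at least $\max\{K_0,\epsilon^{-1/(2\alpha)}\}$. Then $B\le C\ell$, and there are at most $2\{q(B+1)\}^s$ probes. Put $\epsilon'=\epsilon/B^s$.

*(a) The test.* Hoeffding's decomposition of (1) gives
$$\operatorname{Var}\hat\nu\le\frac{\nu}{n_1}+\frac{\nu}{n_2}+\frac{k}{n_1n_2}.$$
Suppose that, for a large constant $C$,
$$\min(n_1,n_2)\ge C/t,\qquad n_1n_2\ge Ck/t^2.\tag{2}$$
Rejecting when $\hat\nu\ge t/2$ then errs with probability at most $1/10$, both when $\nu=0$ and when $\nu\ge t$. We take the majority of $H=\lceil C\ell\rceil$ independent repetitions. Either scheme below performs at most $Ce^{(2s+1)\ell}$ such tests. For a large enough constant in $H$, a union bound shows that none errs, except with probability $1/(3n)$. Different tests may share rows.

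*(b) Pinning.* Suppose that $\rho_j$ is the smallest term. A *pattern* is a set of $j$ coordinates with at most one mark in each. Assign to every probe the pattern formed by the first $j$ coordinates of $S$ and their marks.

Let $B'\le B$ be the largest integer with $2^{jB'}\le n/r_j$. A *window* of a pattern fixes the unmarked digits among the first $B'$ digits of its coordinates. The windows of a pattern are equally likely, each with probability at least $r_j/n$. Within a window, the label of an assigned probe is uniform on at most
$$k_*=2^{sB-jB'}\le C\max\{K^{s-j},K^sr_j/n\}$$
values. The signal $\nu$ is the average of the within-window signals $\nu_W\in[0,1]$.

The signal may be concentrated in a few windows, so we use Levin's work investment strategy (see Goldreich, 2017). Let $M$ range over the at most $C\ell$ powers of two in $[1,2/\epsilon']$. If $\nu\ge\epsilon'$, then for a uniformly random window,
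$$\epsilon'/2\le\sum_M M\epsilon'\,\mathbb P(\nu_W\ge M\epsilon'/2).$$
Thus $\mathbb P(\nu_W\ge M\epsilon'/2)\ge c/(M\ell)$ for some $M$.

For every pattern and every $M$, choose $\lceil CM\ell^2\rceil$ windows independently at random. In each one, draw the first $2Hn_1$ rows, where $n_1=n_2=\lceil C\sqrt{k_*}/(M\epsilon')\rceil$. Test all assigned probes with $t=M\epsilon'/2$, for which (2) holds. Except with probability $1/(3n)$, every probe with $\nu\ge\epsilon'$ is tested in some window with $\nu_W\ge t$.

The total number of draws is at most $Cq^j\ell^{2s+4}\sqrt{k_*}/\epsilon$. Let $u_1,u_2\le\epsilon$ be the two summands of $\rho_j$. Then
$$\frac{\sqrt{k_*}}{r_j\epsilon}\le C\Big(\frac{u_1}{\epsilon}\Big)^{\frac{s-j+4\alpha}{4\alpha}}+C\Big(\frac{u_2}{\epsilon}\Big)^{\frac{s+4\alpha}{4\alpha}}\le\frac{C}{A\ell^{2s+4}}.$$
For large $A$, this shows that there are at most $r/2$ draws, that no window needs more than $r_j/2$ rows, and that $r_j\ge A\ell/C$. A window has fewer than $r_j/2$ rows with probability at most $e^{-r_j/8}$. Hence all requested rows exist, except with probability $1/(3n)$.

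*(c) Matching.* Suppose that $\rho_{\rm pair}$ is the smallest term. Take $t=\epsilon'$ and
$$n_1=\lfloor r/(4H)\rfloor,\qquad n_2=\big\lceil C\max\{1/\epsilon',\,K^s/(n_1\epsilon'^2)\}\big\rceil.$$
Draw $H$ pilot blocks of $n_1$ rows, and reserve $H$ further disjoint blocks of $n_2$ rows. Condition (2) holds because $\epsilon\ge A\ell^{2s+4}r^{-1/2}$. The reserved blocks use at most $n/2$ rows, because also
$$\frac{K^s}{nr\epsilon^2}\le C\Big\{\frac{(nr)^{-\kappa}}{\epsilon}\Big\}^{1/\kappa}\le\frac{C}{A\ell^{2s+4}}.$$

To compute (1) for a probe, draw only the reserved rows whose labels occur in the corresponding pilot block. One extra draw reveals that none is left. The expected number of these rows is at most $\min\{n_2,2^sn_1n_2/K^s\}\le C/\epsilon'^2$. Abandon a repetition if it exceeds ten times this bound. The error probability of a repetition is then at most $1/5$, which still suffices in (a). Since $\epsilon\ge A\ell^{2s+4}r_s^{-1/2}$, the total number of draws is at most
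$$r/4+Cq^s\ell^{3s+1}/\epsilon^2\le r/2.$$

*(d) Estimation.* By Lemma 8, with probability at least $1-1/n$, the union of the rejected sets lies in $S_0$ and contains every $T$ with $\|f_T\|^2\ge C_1\epsilon$, for $f\in\{m_0,l_0\}$. On this event the completed set belongs to a deterministic family of at most $2^s$ sets $S$, each satisfying
$$\|f-\mathbb E[f\mid x_S]\|^2\le C\epsilon.$$
The same bound holds for $f=g_0=l_0-\theta_0m_0$. Since $\mathbb E[f\mid x_S]$ is Hölder and $(nr)^{-\kappa}\le\rho$, we obtain $\|f-\Pi f\|^2\le C\epsilon$. Summing the bound of Lemma 7 over this family gives risk at most $C\epsilon+2/n\le C\epsilon$. ∎

## Appendix A2. Proofs of the lower bounds

We use PLMs in which $x$ is uniform and $(d,y)\in\{-1,1\}^2$ has conditional probabilities
$$\tfrac14\{1+m(x)d\}\{1+y(\theta d+g(x))\},\qquad |\theta|,|m|,|g|\le1/10.\tag{3}$$
These probabilities are at least $1/8$, and (A.1) holds.

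### A2.1 Reduction to covariate-based selection

Fix a rule. We simulate it with all covariates visible and with each pair $(d_i,y_i)$ hidden until row $i$ is *opened*. At each step, give an opened row its true score, and give an unopened row its largest score over the four values of $(d,y)$. If the top row is unopened, open it and repeat. If the top row is opened, draw it. Provisional scores dominate true scores, so this is exactly the row that the rule would draw.

An opening reveals a maximizing value, and so ends the step, with conditional probability at least $1/8$. The expected number of openings is therefore at most $8r$. Put $R=80r$. From now on, "opened rows" means the first $R$ of them, or all of them if there are fewer. Their covariates, in order, are $x^{(1)},x^{(2)},\dots$.

The simulation has the following **deletion property**. For a fixed proper subset $V$ of the rows, run it with the same seed and with the rows in $V$ removed. This run is independent of $(x_i)_{i\in V}$, and it agrees with the true run until a row of $V$ is first opened.

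Consider two priors on the laws (3), with $\theta=\epsilon$ under the first and $\theta=0$ under the second. Let $\mathbb P_0$ and $\mathbb P_1$ be the resulting mixtures. Each gives a predictive distribution for the $t$th opened pair, given the seed, all covariates and the earlier opened pairs. Let $\delta_t$ be the largest absolute difference between the corresponding predictive probabilities. Selection is determined by the conditioning variables, so each posterior is proportional to the prior times the product of (3) over the earlier opened rows.

**Lemma 9** *If $\mathbb P_0(\sum_t\delta_t^2>1/1600)\le1/10$, every estimator based on the rule has maximal risk at least $\epsilon/6$.*

**Proof of Lemma 9.** Stop just before opening $t$ if $t>R$ or $\sum_{t'\le t}\delta_{t'}^2>1/1600$. Under $\mathbb P_0$, this interrupts the rule with probability at most $1/5$.

The Kullback–Leibler divergence of one opening is at most its chi-squared divergence, which is at most $32\delta_t^2$. By the chain rule and Pinsker's inequality, the stopped experiments are within $1/10$ in total variation. For $F=\{\hat\theta>\epsilon/2\}$, it follows that $\mathbb P_0(F)\le\mathbb P_1(F)+3/10$. Hence $\mathbb P_0(F^c)$ or $\mathbb P_1(F)$ is at least $0.35$. ∎

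Taking $m=g=0$ and $\epsilon=c/\sqrt r$ gives $\delta_t\le\epsilon$. Therefore
$$\mathcal R(n,r,q)\ge cr^{-1/2}.\tag{4}$$

For the remaining bounds, fix a smooth function $\varphi$ supported in $[-1,1]$ with $\sum_{k\in\mathbb Z}\varphi(u-k)^2=1$. For $|S|=s$ and independent uniform signs $\xi_k$, define
$$f_\xi(x)=\sum_{k\in\{0,\dots,K\}^S}\xi_k\varphi_k(x),\qquad \varphi_k(x)=\prod_{j\in S}\varphi(Kx_j-k_j).$$
At most $2^s$ bumps are nonzero at any point. For every $x$, we have $\mathbb Ef_\xi(x)=0$ and $\mathbb Ef_\xi(x)^2=1$. The Hölder norm of $f_\xi$ of order $\alpha$ is at most $CK^\alpha$, and similarly for $\beta$.

Call two points *$J$-close* if they differ by at most $2/K$ in every coordinate of $J$. Points that share a bump are $S$-close. A uniform point is $J$-close to a fixed point with probability at most $(4/K)^{|J|}$.

### A2.2 Known relevant covariates

**Proof of Theorem 3, lower bound.** If $r\le n^{2\gamma/s}$, then $(nr)^{-\kappa}\le r^{-1/2}$ and (4) suffices. Otherwise $(nr)^{1/(s+2\gamma)}\ge n^{1/s}$. Choose $K=\lceil C(nr)^{1/(s+2\gamma)}\rceil$ so that $en(4/K)^s\le1/2$. Put $a=c_0K^{-\alpha}$ and $b=c_0K^{-\beta}$, with $c_0$ small. With $\xi'$ an independent copy of $\xi$, use the priors
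$$\mathbb P_0:\ (\theta,m,g)=(ab,\,af_\xi,\,bf_{\xi'}),\qquad \mathbb P_1:\ (\theta,m,g)=(0,\,af_\xi,\,bf_\xi).$$

Join $S$-close opened rows by edges. Let $V_t$ be the number of other rows in the component of $x^{(t)}$, in the graph on the first $t$ opened rows. We claim that
$$\delta_t\le CabV_t.\tag{5}$$
Four times (3) equals $1+md+(g+\theta m)y+(\theta+mg)dy$. If $V_t=0$, the three nonconstant coefficients have posterior means $(0,0,ab)$ under both priors.

If $V_t\ge1$, the posterior of the signs touching the component involves only its $V_t$ earlier rows. Multiplying a density by a factor in $[e^{-t'},e^{t'}]$ and renormalizing moves it by at most $2t'$ in total variation. The two posteriors of these signs $\xi_k$ differ only by the factors $1+bf_\xi y$. So they are within $CbV_t$, and the posterior means of $m$ differ by at most $CabV_t$.

Likewise, the posterior of $\xi'$ under $\mathbb P_0$ and that of $\xi$ under $\mathbb P_1$ differ by factors $1+O(a)$ per row. Thus the posterior means of $g$ differ by at most $CabV_t$. All remaining terms are $O(ab)$, which proves (5).

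A final component with $v+1$ rows contributes at most $v^3$ to $\sum_tV_t^2$. Delete the $v$ rows other than the one opened first. That first row is among the at most $R$ opened rows of the deleted run, which is independent of the deleted covariates. Counting sets of deleted rows and spanning trees gives
$$\mathbb E_0\sum_tV_t^2\le R\sum_{v\ge1}v^3\,\frac{n^v}{v!}(v+1)^{v-1}(4/K)^{sv}\le CnrK^{-s},$$
where we used $(v+1)^{v-1}/v!\le e^v$. Therefore
$$\mathbb E_0\sum_t\delta_t^2\le Cc_0^4\,nrK^{-s-2\gamma}\le Cc_0^4.$$
For small $c_0$, Markov's inequality and Lemma 9 give risk at least $ab/6\ge c(nr)^{-\kappa}$. Combine this with (4). ∎

### A2.3 Unknown relevant covariates

The next lemma is an upper-tail bound of the type of Kim and Vu (2000). The moment argument follows Janson et al. (2004).

**Lemma 10** *Let $x$ have independent coordinates, and let $G=\sum_{|J|=j}G_J(x_J)$ with $j\le s$ and $G_J\ge0$. Suppose that $\sum_{J\supseteq I}\mathbb E[G_J\mid x_I]\le A$ for all $I$ and $x_I$. Then $\mathbb P\{G>e(ps)^sA\}\le e^{-p}$ for every integer $p\ge1$.*

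**Proof of Lemma 10.** Let $U=J_1\cup\dots\cup J_{p-1}$. It has at most $(1+|U|)^s\le(ps)^s$ subsets of size at most $s$. Grouping the terms of $G$ according to $J\cap U$ gives $\mathbb E[G\mid x_U]\le(ps)^sA$. Expanding $G^{p-1}$ then yields $\mathbb EG^p\le(ps)^sA\,\mathbb EG^{p-1}$. Iterate and apply Markov's inequality. ∎

Let $Z_J$ be the number of $J$-close pairs of opened rows, and put
$$\mathcal N=\max_{0\le j\le s}\min\{r_j^2K^{j-s},\,nr_jK^{-s}\}+\min\{r_s,\,nrK^{-s}\}.$$

**Lemma 11** *Suppose that $1\le K\le r^{1/(4\alpha)}$. For every rule and every law (3), there is a set $S$ of size $s$ such that $\mathbb P(Z_S>C\ell^{2s}\mathcal N)\le1/20$.*

**Proof of Lemma 11.** Deleting the later row of a pair shows that $\mathbb EZ_S\le nR(4/K)^s$. This settles the case $nrK^{-s}\le r_s$.

Otherwise $\mathcal N\ge r_s$. The term $j=0$ also gives $\mathcal N\ge rK^{-s}$. Since $r_iK^{i-s}$ is geometric in $i$,
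$$r_iK^{i-s}\le\mathcal N\qquad(0\le i\le s).\tag{6}$$
For a constant $A\ge1$ chosen below, set
$$Q=A\ell^{2s}\mathcal N,\qquad Q_i=QK^{s-i},\qquad \Lambda_i=C_2\{\ell+\min(\sqrt{Q_i},\,nK^{-i})\}.$$
Let $N_{t,J}(x)$ count the rows opened before time $t$ that are $J$-close to $x$. Call $J$ *light at time $t$* if $\sup_xN_{t,I}(x)\le\Lambda_{|I|}$ for every $I\subseteq J$. Define
$$\tilde Z_J=\sum_tN_{t,J}(x^{(t)})\,1\{J\text{ is light at time }t\}.$$

*(a) Bounding the truncated counts.* Fix $t$, $j$ and the earlier opened rows. For a fresh uniform $x$, the functions $G_J=N_{t,J}(x)1\{J\text{ is light at time }t\}$ satisfy the hypothesis of Lemma 10 with bound
$$A_j=\max_{i\le j}(4q/K)^{j-i}\Lambda_i.$$
Indeed, a set $I$ of size $i$ has at most $q^{j-i}$ supersets of size $j$. If one of them is light, at most $\Lambda_i$ earlier rows are $I$-close to $x$. Each is also close in the other $j-i$ coordinates with probability at most $(4/K)^{j-i}$.

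Apply Lemma 10, with $p=\lceil C\ell\rceil$, to the covariates of each row and the run with that row deleted. Take a union bound over rows, times and $j$. By the deletion property, with probability at least $79/80$,
$$\sum_{|J|=j}\tilde Z_J\le CR\ell^sA_j\qquad(0\le j\le s).$$
The definition of $\mathcal N$ and (6) give
$$r_iK^{i-s}\Lambda_i\le C\Big[\ell\mathcal N+\min\big\{\sqrt{Qr_i^2K^{i-s}},\,nr_iK^{-s}\big\}\Big]\le C\big(\ell\mathcal N+\sqrt{Q\mathcal N}\big).$$
Since $\binom qj\ge cq^j$, on the same event
$$\binom qj^{-1}\sum_{|J|=j}\frac{\tilde Z_J}{Q_j}\le\frac{C\ell^s}{Q}\max_{i\le j}r_iK^{i-s}\Lambda_i\le\frac C{\sqrt A}.$$
For large $A$, at most a fraction $1/40$ of the sets $S$ therefore contain a subset $J$ with $\tilde Z_J>Q_{|J|}$.

*(b) Removing the truncation.* Consider the $K$-cells in all sets $I$ of at most $s$ coordinates. There are at most $(1+qK)^s\le e^{C\ell}$ of them. By Chernoff's bound, with probability at least $79/80$, each contains at most $C(\ell+nK^{-|I|})$ of the $n$ rows. Work on this event.

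Suppose that $Z_S>Q=Q_s$. Let $t$ be the first time at which the number of $J$-close pairs exceeds $Q_{|J|}$ for some $J\subseteq S$. Before time $t$, a cell in coordinates $I\subseteq S$ contains at most $1+\sqrt{2Q_{|I|}}$ opened rows. The points $I$-close to a given point meet a bounded number of cells. For a suitable $C_2$, which does not depend on $A$, the set $J$ is thus light at all times up to and including $t$. Hence $\tilde Z_J>Q_{|J|}$.

Combining (a) and (b), the average over $S$ of $\mathbb P(Z_S>Q)$ is at most $1/40+2/80=1/20$. ∎

**Proof of Theorem 5, lower bound.** Let $\rho_*=\min\{\rho_0,\dots,\rho_s,\rho_{\rm pair}\}\le2$, and put $\epsilon=c_0\ell^{-s-1/2}\rho_*$ with $c_0$ small. By (4), we may assume that $\epsilon>r^{-1/2}$.

Put $a=\sqrt\epsilon$ and $K=\lfloor(c_1/a)^{1/\alpha}\rfloor$. Here $c_1\le1$ is fixed so that $af_\xi$ has Hölder norm at most $L$ and supremum at most $1/10$. For small $c_0$, we have $1\le K\le r^{1/(4\alpha)}$ and $K\asymp\epsilon^{-1/(2\alpha)}$. Use the priors
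$$\mathbb P_0:\ (\theta,m,g)=(\epsilon,0,0),\qquad \mathbb P_1:\ (\theta,m,g)=(0,\,af_\xi,\,af_\xi).$$
The law $\mathbb P_0$ does not depend on $S$, so we can take the set $S$ that Lemma 11 provides under $\mathbb P_0$.

Under $\mathbb P_0$, each newly opened value of $d+y$ has conditional mean zero. For each $k$ and $v\le n$, sum $\varphi_k(x)(d+y)$ over the first $v$ opened rows with $\varphi_k(x)\ne0$. By Azuma's inequality and a union bound, with probability at least $19/20$ all these sums are at most $C\sqrt{\ell v}$ in absolute value. Work on this event.

Fix a time $t$ and a bump $k$ that is nonzero at $x^{(t)}$. Let $v\le N_{t,S}(x^{(t)})$ be the number of earlier opened rows at which it is nonzero. Under $\mathbb P_1$, the posterior log odds of $\xi_k$, given all other signs, equal
$$2a\sum_{t'<t}\varphi_k(x^{(t')})(d^{(t')}+y^{(t')})+O(a^2v).$$
The conditional mean of $\xi_k$ is therefore at most
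$$\min\{1,\,Ca\sqrt{\ell v}+Ca^2v\}\le Ca\sqrt{\ell v}$$
in absolute value, where we used $\min(1,a^2v)\le a\sqrt v$.

Since $f_\xi^2-1=\sum_{k\ne k'}\xi_k\xi_{k'}\varphi_k\varphi_{k'}$, the posterior means of both $f_\xi(x^{(t)})$ and $f_\xi(x^{(t)})^2-1$ are at most $Ca\{\ell N_{t,S}(x^{(t)})\}^{1/2}$ in absolute value. The difference of the two predictive probabilities is the posterior mean of
$$\tfrac14\{af_\xi\,(d+y)+a^2(f_\xi^2-1)\,dy\}.$$
Thus $\delta_t^2\le C\epsilon^2\ell N_{t,S}(x^{(t)})$. With $\mathbb P_0$-probability at least $9/10$,
$$\sum_t\delta_t^2\le C\epsilon^2\ell Z_S\le C\ell^{2s+1}\epsilon^2\mathcal N.\tag{7}$$

Finally, each of the quantities
$$\epsilon^2r_j^2K^{j-s},\qquad \epsilon^2nr_jK^{-s},\qquad \epsilon^2r_s,\qquad \epsilon^2nrK^{-s}$$
is at most $C(\epsilon/u)^p$, where $u$ is the corresponding summand of $\rho_j$ or $\rho_{\rm pair}$. The exponents $p$ are $(s-j+4\alpha)/(2\alpha)$, $1/\kappa$, $2$ and $1/\kappa$, all at least 2. In each minimum defining $\mathcal N$, choose the entry with the larger $u$, so that $u\ge\rho_*/2\ge\epsilon$. This gives $\epsilon^2\mathcal N\le C(\epsilon/\rho_*)^2$.

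The right side of (7) is then at most $Cc_0^2$. For small $c_0$, Lemma 9 gives risk at least $\epsilon/6$. Together with (4), this proves the bound. ∎

**Proof of Corollary 6.** Here $\ell=O(\log r)$, so Theorem 5 determines the exponent. The first summand of $\rho_j$ has exponent
$$e_j=\frac{4\alpha(1-j\tau)}{s-j+4\alpha}.$$
This is monotone in $j$, with $e_0=2\kappa<1/2$ and $e_s=1-s\tau$. For $j\ge1$, it exceeds $e_0$ exactly when $\tau<1/(s+4\alpha)$. The second summand of $\rho_j$ has exponent $\kappa(\eta+1-j\tau)$. The summands of $\rho_{\rm pair}$ have exponents $e_s/2\le\max(0,e_s)$ and $\kappa(\eta+1)$. All claims follow by comparing these exponents, using $j=1$ for (ii). ∎
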